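# Minimax Rates for Kernel Stein Discrepancy with an Unknown Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain adaptation with kernelized Stein discrepancy (KSD) requires estimating the discrepancy from $n$ source samples and $m$ target samples, without knowing the target score. Von Seeger, Zou and Lerman obtained the asymptotic rate $n^{-1/2}+m^{-1/2}$ for regular parametric targets. We remove the parametric model and determine the minimax risk up to constants, for all sample sizes and in every fixed dimension $d$. For a source of Hölder smoothness $\alpha\ge0$ and a target of smoothness $\beta>1$, under a tail condition, the rate is

$$
n^{-\frac12}+m^{-\frac{\beta-\gamma}{2\beta}}+m^{-\frac{4\beta-2\gamma}{4\beta+d}}+(nm)^{-\frac{\alpha+\beta-1}{2\alpha+2\beta+d}},\qquad \gamma=(1-\alpha)_+ .
$$

We also determine how the risk decreases as the discrepancy approaches zero. For Lipschitz source densities, we obtain the rate $n^{-1/2}+m^{-1/2}$ for Gaussian mixture and variational autoencoder targets, with no identifiability assumption.

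## 1 Introduction

Unsupervised domain adaptation (UDA) transfers a classifier from a labeled source domain to an unlabeled target domain. Many methods do so by reducing a discrepancy between the source feature density $p$ and the target feature density $q$. The discrepancy must be estimated, and the target sample may be much smaller than the source sample.

Von Seeger, Zou and Lerman [1] propose KSD for this setting. Their Theorem 2 gives the rate $n^{-1/2}+m^{-1/2}$ for a plug-in estimate. It is an asymptotic statement for a fixed pair $p\ne q$, where $q$ belongs to a parametric family with a regular M-estimator. They leave open whether their Gaussian mixture (GMM) and variational autoencoder (VAE) models meet these conditions, and they ask for a theoretical account of unbalanced sample sizes.

In this work, we find the optimal rate when neither density is parametric. The upper bound is nonasymptotic, uniform over the class, and valid at $p=q$. The lower bound matches it without logarithmic factors. More precisely, if $r$ is the rate in the abstract, the minimax risk over pairs with discrepancy at most $\sigma^2$ has order $\sigma\min\{\sigma,r\}$. The rate $n^{-1/2}+m^{-1/2}$ is attainable without a parametric model exactly when

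$$
\alpha\ge1,\qquad \beta\ge d/4,\qquad \alpha+\beta\ge 2+d/2. \tag{1}
$$

### 1.1 Related work

**Domain adaptation.** The bounds of Ben-David et al. [2] motivate feature alignment. A common alignment loss is maximum mean discrepancy (MMD), whose minimax estimation rate is $n^{-1/2}+m^{-1/2}$ with no smoothness assumption [3]. The closest work to ours is [1].

**Stein discrepancy.** KSD was introduced in [4–6]. When the score is known, its minimax estimation rate is $n^{-1/2}$ [7, 8]. Gogolashvili [9] identifies the sharp spectral constant and names the error from an estimated score as a remaining question. Xu and Reinert [10] estimate the score from samples, but their rate assumes that the score estimate is asymptotically normal at the parametric rate. Composite goodness-of-fit tests [11, 12] use scores from parametric families.

**Functional estimation.** Expanding a functional around a pilot estimate, and proving lower bounds with randomly signed bumps, are classical techniques [13–15]. These works treat functionals of one density and its derivatives, and exponents of the form $4(\beta-k)/(4\beta+d)$ originate there. Estimating cubic terms by discarding selected combinations of scales is due to Kerkyacharian and Picard [16] and was developed in [17, 18]. Comparing two mixtures cell by cell follows Robins et al. [19]. Two-sample functionals without derivatives are studied in [20, 21].

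We use all of these ideas. The additional difficulty here is that the derivative in the score couples two densities with different smoothness and different sample sizes, on an unbounded domain.

### 1.2 Outline

§2.1 defines the problem and §2.2 constructs the estimator. The upper and lower bounds are proved in §2.3 and §2.4. §2.5 treats GMM and VAE targets and unbalanced samples, and §3 discusses limitations.

## 2 Method

### 2.1 Preliminaries

We observe independent i.i.d. samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_m\sim q$ in $\mathbb R^d$. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and write $\Phi(x)=k(x,\cdot)$.

**Assumption 1.** The map $\Phi:\mathbb R^d\to\mathcal H$ is nonconstant, bounded and smooth, and each of its derivatives is bounded.

The Gaussian and inverse multiquadric kernels satisfy this assumption, which we make throughout.

**Definition 1 (KSD).** With the squared convention of [1, 4],

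$$
\mu(p,q)=\mathbb E_{X\sim p}\big[\Phi(X)\nabla\log q(X)+\nabla\Phi(X)\big]\in\mathcal H^d,\qquad S(p,q)=\|\mu(p,q)\|^2 .
$$

For $t>0$, the $C^t$ norm controls all derivatives of order at most $\lceil t\rceil-1$, and the Hölder seminorm of exponent $t-\lceil t\rceil+1$ of the highest ones. Thus $C^1$ denotes bounded Lipschitz functions. The $C^0$ norm is the supremum norm, with no continuity required. For $z\in\mathbb Z^d$, put

$$
I=[-2,2]^d,\qquad I_z=z+I,\qquad a_z=\|p\|_{C^\alpha(I_z)},\qquad \omega_z=\int_{I_z}q .
$$

**Assumption 2.** Fix $\alpha\ge0$, $\beta>1$ and $L\ge2$, and let $\Lambda_z=Le^{L|z|}$. The density $q$ is positive, and for every $z$,

$$
\|q\|_{C^\beta(I_z)}\le\Lambda_z\inf_{I_z}q,\qquad a_z\le Le^{-|z|^2/L}\sqrt{\omega_z}. \tag{2}
$$

Let $\mathcal M=\mathcal M(\alpha,\beta,L)$ be the set of such pairs. The second condition keeps the source away from regions where the target is almost never observed. For $q=\mathcal N(0,\mathrm{Id})$ and $p=\mathcal N(0,\lambda\,\mathrm{Id})$, it holds for some $L$ exactly when $\lambda<2$, that is, when $\chi^2(p\|q)<\infty$.

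Set $\gamma=(1-\alpha)_+$ and $s=\alpha+\beta-1$, and define

$$
r_{n,m}=\max\Big\{n^{-\frac12},\ m^{-\frac{\beta-\gamma}{2\beta}},\ m^{-\frac{4\beta-2\gamma}{4\beta+d}},\ (nm)^{-\frac{s}{2\alpha+2\beta+d}}\Big\}. \tag{3}
$$

We also need smoothing operators. Fix a real, even Schwartz function $K$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Let $P_N$ be convolution with $N^dK(N\cdot)$, and let $\partial$ denote a first partial derivative. For a scalar or $\mathcal H$-valued function $G$ supported in $I$, and for $t\ge0$ and $N\ge1/2$,

$$
\begin{aligned}
\|G-P_NG\|&\le CN^{-t}\|G\|_{C^t},\\
\|\partial(P_N-P_{N/2})G\|&\le CN^{1-t}\|G\|_{C^t},\\
\|\partial P_NG\|&\le CN^{(1-t)_+}\|G\|_{C^t}
\end{aligned} \tag{4}
$$

in each of $L^1$, $L^2$ and $L^\infty$ on $\mathbb R^d$. These standard bounds hold because all moments of $K$ of positive order vanish, and the Taylor remainder of $G(\cdot-y)$ has norm at most $C|y|^t\|G\|_{C^t}$.

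### 2.2 Methodology

**Localization.** Choose a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Then

$$
\mu(p,q)=\mathbb E_p\nabla\Phi+\sum_zT_z,\qquad T_z=\int\chi(\cdot-z)\,\Phi\,p\,\nabla\log q .
$$

Conditioning $q$ on $I_z$ does not change its score there. We therefore estimate $T_z$ from the whole source sample and the $m_z$ target points in $I_z$, with tuning parameters

$$
\nu_z=nm_z/m,\qquad R_z=r_{n,m}^{-1}\sqrt{m_z/m}.
$$

If $R_z<2$, set $\hat T_z=0$. Otherwise use the construction below. The final estimates are

$$
\hat\mu=\frac1n\sum_{i=1}^n\nabla\Phi(X_i)+\sum_z\hat T_z,\qquad \hat S=\|\hat\mu\|^2 .
$$

To describe $\hat T_z$, translate the cube to $I$ and drop the index $z$. In this *local notation*, $q$ is the conditional density on $I$ and $m$ is the number of target points in $I$. With $J=R^{1/s}$, we have

$$
\nu\ge R^2,\qquad m\ge R^{\frac{2\beta}{\beta-\gamma}}=R^2J^{2\gamma},\qquad m\ge R^{\frac{4\beta+d}{4\beta-2\gamma}},\qquad \nu m\ge R^2J^{d+2}. \tag{5}
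$$

Indeed, the global triple $(n,m,1/r_{n,m})$ satisfies (5) by definition. For $R\ge1$, (5) is equivalent to $\nu\ge R^2$, $m\ge R^{c_1}$ and $\nu m\ge R^{c_2}$, for some fixed $c_1\ge2$ and $c_2\ge4$. These inequalities are preserved by $(\nu,m,R)\mapsto(t\nu,tm,\sqrt tR)$ for $t\le1$.

Let $M$ be the largest power of two not exceeding $R^{1/(4\beta-2\gamma)}$. Then

$$
M^{4\beta-2\gamma}\asymp R,\qquad R^{1/(4\beta)}\le2M,\qquad M^d/m\le M^{-4\beta}. \tag{6}
$$

We work one coordinate at a time. The quantity to estimate is $T=\int F\,\partial\log q$, where $F=\chi\Phi p$.

**Pilot estimate.** Form four disjoint groups of $\lfloor m/4\rfloor$ target points. From the first, compute a kernel density estimate $\tilde q$ with bandwidth $1/M$. Use a smooth kernel supported in $[-1/4,1/4]^d$ whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish.

Let $I'=[-3/2,3/2]^d$, and let $\mathcal G$ be the set of densities $g$ on $I$ with $\|g\|_{C^\beta(I)}\le\Lambda\inf_Ig$. Choose $g\in\mathcal G$ minimizing $\sup_{I'}|g-\tilde q|$ up to an error $M^{-\beta}$. Selecting from a countable uniformly dense subset makes this choice measurable.

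Fix a smooth $0\le\zeta\le1$ supported in $I'$ and equal to one on $[-1,1]^d$. Put $u=\zeta(q/g-1)$, extended by zero, and $\rho(u)=\log(1+u)-u+u^2/2-u^3/3$. Then

$$
T=\int F\,\partial\log g+\sum_{j=1}^3\frac{(-1)^{j-1}}j\int F\,\partial(u^j)+\int F\,\partial\rho(u). \tag{7}
$$

The measure $\hat F=n^{-1}\sum_i\chi(X_i)\Phi(X_i)\delta_{X_i}$ is unbiased for $F$. For each remaining group $i=1,2,3$, define

$$
\hat U_i=\frac1{\lfloor m/4\rfloor}\sum_{Y\text{ in group }i}\frac{\zeta(Y)}{g(Y)}\delta_Y-\zeta\,dx .
$$

Given $g$, each $\hat U_i$ is unbiased for $u$, and these four random measures are independent.

**Blocks.** A block is a tuple $b=(N_0,N_1,\dots,N_j)$ of powers of two, with $j\in\{2,3\}$ and $N_1\ge\dots\ge N_j\ge M$. The source frequency $N_0$ and an operator $D_b$ are specified as follows.

- If $\alpha\le1$, then $N_0=8N_1$ and $D_b=P_{N_0}$.
- If $\alpha>1$, then $1\le N_0\le8N_1$ and $D_b=P_{N_0}-P_{N_0/2}$, except that $D_b=P_1$ when $N_0=1$.

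Write $Q_M=P_M$, and $Q_N=P_N-P_{N/2}$ for $N>M$. Define

$$
\hat T_b=-\int(\partial D_b\hat F)\prod_{i=1}^jQ_{N_i}\hat U_i,\qquad W_b=N_0^{\alpha-1}(N_1\cdots N_j)^\beta,
$$

$$
v_b^2=\frac{M^{-2\beta}}\nu+\frac1m\Big(N_0^{2-2\alpha}+\frac{N_0^{d+2}}\nu\Big)\prod_{i=2}^j\Big(M^{-2\beta}+\frac{N_i^d}m\Big).
$$

We will see that $1/W_b$ controls the size of a block and $v_b$ controls its standard deviation. We keep a block only when the second is the smaller. With $c_b$ equal to $(-1)^{j-1}/j$ times the number of distinct permutations of $(N_1,\dots,N_j)$, set

$$
\hat T=\int\partial\log g\,d\hat F-\int(\partial P_J\hat F)\,d\hat U_1+\sum_{b:\ v_b\le1/W_b}c_b\hat T_b . \tag{8}
$$

The sum is finite, since $v_b$ is bounded below and $W_b\ge cN_1^{\beta-\gamma}$. The estimate is linear in $\hat F$. Hence $\hat S$ is the usual KSD V-statistic, with the score replaced by a vector field computed from the target sample.

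### 2.3 Convergence rate of the estimate

**Theorem 1.** There is a constant $C=C(d,\alpha,\beta,L,k)$ such that, for all $n,m\ge1$ and $(p,q)\in\mathcal M$,

$$
\mathbb E\|\hat\mu-\mu(p,q)\|^2\le Cr_{n,m}^2,\qquad
\mathbb E|\hat S-S(p,q)|\le C\big(\sqrt{S(p,q)}\,r_{n,m}+r_{n,m}^2\big).
$$

The proof uses two lemmas, both in local notation. The first shows that the errors of all blocks add up without a logarithmic loss. The second bounds the error on one cube.

**Lemma 1.** Under (5), with $R\ge2$, we have $\sum_b\min\{1/W_b,v_b\}\le C/R$, where $C$ depends only on $d,\alpha,\beta$.

*Proof.* Drop the index $b$. Expanding the product in $v^2$ and using the ordering of the frequencies gives

$$
v^2\lesssim\frac{M^{-2\beta}}\nu+\sum_{t=1}^jM^{-2\beta(j-t)}(x_t+y_t), \tag{9}
$$

where, with empty products equal to one,

$$
x_t=\frac{N_0^{2-2\alpha}(N_2\cdots N_t)^d}{m^t},\qquad y_t=\frac{N_0^{d+2}(N_2\cdots N_t)^d}{\nu m^t}.
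$$

We first show that, when $W\le R$,

$$
x_1,x_2,y_1\lesssim R^{-2},\qquad x_3,y_2,y_3\lesssim M^{-4\beta}R^{-2}. \tag{10}
$$

*The terms $x_t$.* We have $N_0^{1-\alpha}\lesssim N_1^\gamma$, so $W\gtrsim N_1^{-\gamma}(N_1\cdots N_t)^\beta$. Write $N_i=\prod_{\ell=i}^te_\ell$ for $1\le i\le t$, with all $e_\ell\ge1$. Comparing the exponents of each $e_\ell$ gives

$$
m^tx_t\lesssim W^{\max_{\ell\le t}\kappa_\ell},\qquad \kappa_\ell=\frac{2\gamma+(\ell-1)d}{\ell\beta-\gamma}.
$$

By (5), $R^{\kappa_1}\le m/R^2$ and $R^{\kappa_2}\le m^2/R^2$. Since $2/(3\beta-\gamma)\le3/(4\beta-2\gamma)$, we have $\kappa_3\le\kappa_2+d/(4\beta-2\gamma)$. Hence $R^{\kappa_3}\lesssim M^dm^2/R^2$. With (6), this proves the claims for $x_t$.

*The terms $y_t$.* Put $\theta=\max\{1/s,1/(4\beta)\}$. We claim that

$$
N_0\,(N_2\cdots N_t)\lesssim W^{\theta+(t-1)/(4\beta)}. \tag{11}
$$

Replacing $N_0$ by $\min\{N_0,N_1\}$ changes both sides by bounded factors, so assume $N_0\le N_1$. Write each $\log N_i$ as $\int_0^\infty\mathbf 1\{\log N_i>y\}\,dy$. At level $y$, let $\iota=\mathbf 1\{\log N_0>y\}$, and let $\ell$ count the indices $1\le i\le t$ with $\log N_i>y$.

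Levels with $\ell=0$ contribute nothing. Any other level contributes $\iota+\ell-1$ to the logarithm of the left side of (11), and at least $(\alpha-1)\iota+\beta\ell$ to $\log W$. If $\iota=1$, Cauchy–Schwarz gives

$$
\big(s+(\ell-1)\beta\big)\Big(\frac1s+\frac{\ell-1}{4\beta}\Big)\ge\Big(1+\frac{\ell-1}2\Big)^2\ge\ell .
$$

If $\iota=0$, use $\beta\ell\cdot\ell/(4\beta)\ge\ell-1$. In both cases the second factor is at most $\theta+(t-1)/(4\beta)$, which proves (11).

The case $t=1$ gives $N_0\lesssim W^\theta$. Therefore

$$
\nu m^ty_t\lesssim W^{(d+2)\theta+d(t-1)/(4\beta)}.
$$

By (5), both $J^{d+2}$ and $R^{(d+2)/(4\beta)}\le m$ are at most $\nu m/R^2$. For $W\le R$, (6) now gives $y_t\lesssim R^{-2}(M^d/m)^{t-1}$. This completes (10).

*Summing the terms with a margin.* Let $\tilde v^2$ be the right side of (9), with $x_2$ omitted when $j=2$. The bounds just proved are powers of $W$, so for some fixed $\kappa>0$,

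$$
\tilde v\lesssim M^{-\beta}R^{-1}\max\{1,W/R\}^\kappa\lesssim R^{-5/4}\max\{1,W/R\}^\kappa .
$$

For $w\ge1$ there are $O(\log^4(2w))$ blocks with $W\le w$. Splitting at $W=R^{1+1/(8\kappa)}$ gives

$$
\sum_b\min\{1/W,\tilde v\}\lesssim\big(R^{-9/8}+R^{-1-1/(8\kappa)}\big)\log^4(2R)\lesssim1/R .
$$

*The remaining term.* For fixed $N_1$, the sum of $N_0^{1-\alpha}$ over the allowed $N_0$ is $O(N_1^\gamma)$. It remains to bound

$$
\sum_{N_1\ge N\ge1}N_1^\gamma\min\{(N_1N)^{-\beta},\,N^{d/2}/m\},
$$

where both indices are dyadic. Let $N_*=R^{1/(2\beta-\gamma)}$. The terms with $N\ge N_*$ sum to $O(N_*^{\gamma-2\beta})=O(1/R)$.

For $N<N_*$, define $\lambda$ by $1-\lambda=\frac34(1-\gamma/\beta)$, so that $\lambda\beta>\gamma$. Bound the minimum by the geometric mean with weights $\lambda$ and $1-\lambda$. The sum over $N_1$ is then at most a constant times

$$
\phi(N)=\big(N^{\gamma-2\beta}\big)^\lambda\big(N^{\gamma+d/2}/m\big)^{1-\lambda}.
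$$

By (5), $\phi(1)\le R^{-3/2}$ and $\phi(N_*)\le R^{-1}$. Since $\log\phi$ is affine in $\log N$, we get $\phi(N)\le R^{-1}(N/N_*)^{(2\beta-\gamma)/2}$ on $[1,N_*]$. The dyadic sum is $O(1/R)$. ∎

**Lemma 2.** Let $a=\|p\|_{C^\alpha(I)}$ and $\bar a=a+\sqrt{a\nu/n}$. The estimate (8) satisfies

$$
\mathbb E\|\hat T-T\|^2\le C\Lambda^A\bar a^2/R^2,
$$

where $C$ and $A$ depend only on $d,\alpha,\beta,k$.

*Proof.* In this proof, $\lesssim$ also hides fixed powers of $\Lambda$. Every member of $\mathcal G$ is at least $4^{-d}/\Lambda$ and has $C^\beta$ norm at most $4^{-d}\Lambda$. Hence $\|u\|_{C^\beta}\lesssim1$ and $1+u\ge\Lambda^{-2}$. Also $\|F\|_{C^\alpha}\lesssim a$.

*Pilot.* The bias of $\tilde q$ on $I'$ is $\lesssim M^{-\beta}$. Let $\xi=\tilde q-\mathbb E\tilde q$, and fix an even $\ell>\max\{d,8\}$. Rosenthal's inequality and (6) give

$$
\mathbb E|\xi(x)|^\ell+M^{-\ell}\,\mathbb E|\nabla\xi(x)|^\ell\lesssim(M^d/m)^{\ell/2}\le M^{-2\beta\ell}.
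$$

The Sobolev embedding on cubes of side $1/M$ then yields $\mathbb E\sup_{I'}|\xi|^\ell\lesssim M^{d-2\beta\ell}\le M^{-\beta\ell}$. Since $q\in\mathcal G$, the variable $Z=1+M^\beta\sup_{I'}|g-q|$ satisfies $\mathbb EZ^8\lesssim1$.

Condition on $g$ from now on. It suffices to bound the root mean square error of each term by a multiple of $Z^4\bar a/R$. By (4), for dyadic $N\ge M$,

$$
\|Q_Nu\|_\infty+N^{-1}\|\partial Q_Nu\|_\infty\lesssim ZN^{-\beta},\qquad
\|u\|_\infty+M^{-1}\|\partial u\|_\infty\lesssim ZM^{-\beta}. \tag{12}
$$

The variance formula for a sample mean gives

$$
\mathbb E\Big\|\int G\,d(\hat F-F)\Big\|^2\lesssim\frac{\bar a^2}\nu\int_IG^2,\qquad
\mathbb E\Big\|\int G\,d(\hat U_i-u)\Big\|^2\lesssim\frac{\|G\|_2^2}m, \tag{13}
$$

where $G$ may be $\mathcal H$-valued in the second bound.

*Remainder.* We have $\rho'(u)=-u^3/(1+u)$. Integration by parts, (4), (6) and (12) give

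$$
\Big\|\int F\,\partial\rho(u)\Big\|\le\|\partial P_MF\|_1\|\rho(u)\|_\infty+\|F-P_MF\|_1\|\partial\rho(u)\|_\infty\lesssim aZ^4M^{\gamma-4\beta}\lesssim aZ^4/R .
$$

*Terms of degree zero and one.* The first term of (8) is unbiased for the first term of (7), with variance $\lesssim\bar a^2/\nu\le\bar a^2/R^2$. Since $P_{J/2}(1-P_J)=0$, the bias of the second term has norm

$$
\Big\|\int(F-P_JF)(\partial u-P_{J/2}\partial u)\Big\|\lesssim aJ^{-\alpha}J^{1-\beta}=a/R .
$$

Its centered part is $\int P_J\partial u\,d(\hat F-F)-\int\partial P_J\hat F\,d(\hat U_1-u)$. By (4), (13) and (5), its second moment is at most a multiple of

$$
\bar a^2\Big(\frac1\nu+\frac{J^{2\gamma}}m+\frac{J^{d+2}}{\nu m}\Big)\le\frac{3\bar a^2}{R^2}.
$$

*Terms of degree two and three.* For a block $b$, put

$$
u_i=Q_{N_i}u,\qquad V=\prod_{i=1}^ju_i,\qquad G=\partial D_bF,\qquad T_b=-\int GV .
$$

By (12), the series $u=\sum_NQ_Nu$ and its first derivatives converge absolutely and uniformly. The Fourier transform of $V$ is supported in the ball of radius $6N_1$, so $\int F\,\partial V=-\int(\partial P_{8N_1}F)V$. The terms $j=2,3$ of (7) therefore sum to $\sum_bc_bT_b$. Moreover, $\|T_b\|\lesssim aZ^3/W_b$ by (4) and (12).

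Let $\hat u_i=Q_{N_i}\hat U_i$ and $\hat G=\partial D_b\hat F$. From (4), (12) and (13),

$$
\mathbb E\|\hat G\|_2^2\lesssim\bar a^2\Big(N_0^{2-2\alpha}+\frac{N_0^{d+2}}\nu\Big),\qquad
\sup_x\mathbb E\,\hat u_i(x)^2\lesssim Z^2\Big(M^{-2\beta}+\frac{N_i^d}m\Big).
$$

Now telescope:

$$
\hat G\prod_i\hat u_i-GV=(\hat G-G)V+\sum_{i=1}^j\Gamma_i(\hat u_i-u_i),\qquad
\Gamma_i=\hat G\prod_{l<i}u_l\prod_{l>i}\hat u_l .
$$

The first term integrates to $-\int D_b\partial V\,d(\hat F-F)$. Since $j\ge2$ and $\beta>1$, we have $\|D_b\partial V\|_\infty\lesssim Z^3M^{-\beta}$. Its second moment is thus $\lesssim Z^6\bar a^2M^{-2\beta}/\nu$.

The $i$th summand integrates to $\int Q_{N_i}\Gamma_i\,d(\hat U_i-u)$, and $\Gamma_i$ is independent of $\hat U_i$. By (13) and the independence of the factors of $\Gamma_i$, its second moment is at most a multiple of

$$
\frac{\mathbb E\|\Gamma_i\|_2^2}m\lesssim\frac{Z^4\,\mathbb E\|\hat G\|_2^2}m\prod_{l=2}^j\Big(M^{-2\beta}+\frac{N_l^d}m\Big).
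$$

Hence $\mathbb E\|\hat T_b-T_b\|^2\lesssim Z^6\bar a^2v_b^2$. Whether kept or discarded, block $b$ contributes $\lesssim Z^3\bar a\min\{1/W_b,v_b\}$ to the root mean square error. Minkowski's inequality and Lemma 1 finish the proof. ∎

*Proof of Theorem 1.* Return to global notation and write $r=r_{n,m}$. Given $m_z$, the target points in $I_z$ are i.i.d. from the conditional density. After increasing $A$ if needed,

$$
\mathbb E\big[\|\hat T_z-T_z\|^2\mid m_z\big]\le C\Lambda_z^Ar^2\Big(a_z+\frac{a_z^2\,m}{m_z+1}\Big).
$$

For $R_z\ge2$ this is Lemma 2. For $R_z<2$ it follows from $\|T_z\|\le C\Lambda_za_z$ and $m_z+1\le5mr^2$, where we used $mr^2\ge1$.

Since $m_z$ is binomial, $\mathbb E[m/(m_z+1)]\le1/\omega_z$. Minkowski's inequality gives

$$
\big(\mathbb E\|\hat\mu-\mu\|^2\big)^{1/2}\le Cn^{-1/2}+Cr\sum_z\Lambda_z^{A/2}\Big(\sqrt{a_z}+\frac{a_z}{\sqrt{\omega_z}}\Big).
$$

By (2), the series is bounded uniformly over $\mathcal M$. The second claim follows from $|\hat S-S|\le2\sqrt S\,\|\hat\mu-\mu\|+\|\hat\mu-\mu\|^2$. ∎

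### 2.4 Optimality of the rate

Feature alignment aims to make $S$ small, so we state the minimax risk over

$$
\mathcal M_\sigma=\{(p,q)\in\mathcal M:\ S(p,q)\le\sigma^2\}.
$$

**Theorem 2.** There is $L_0=L_0(d,\alpha,\beta,k)$ such that, for $L\ge L_0$, all $n,m\ge1$ and all $0<\sigma\le1$,

$$
\inf_{\tilde S}\sup_{\mathcal M_\sigma}\mathbb E|\tilde S-S|\asymp\sigma\min\{\sigma,r_{n,m}\},\qquad
\inf_{\tilde D}\sup_{\mathcal M_\sigma}\mathbb E|\tilde D-\sqrt S|\asymp\min\{\sigma,r_{n,m}\}.
$$

The infima range over all estimators, and the constants do not depend on $n,m,\sigma$. Over the whole class $\mathcal M$, both risks have order $r_{n,m}$.

The proof perturbs $p$ and $\log q$ additively. This makes the change in $\mu$ an exact sum of linear and bilinear terms.

*Proof.* The upper bounds follow from Theorem 1 when $\sigma\ge r_{n,m}$, and from the zero estimator otherwise. The last assertion follows from Theorem 1 and the case $\sigma=1$, since (2) bounds $S$ on $\mathcal M$. We prove the lower bounds.

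*Base pair.* Choose an open ball $O$ on which $\Phi$ is nonconstant. Let $q_0$ be a smooth positive density that is constant on $O$ and proportional to $e^{-|x|^2/2}$ outside a compact set. Choose $\psi_0\in C_c^\infty(O)$ with $\psi_0\le0$ such that $f=\int\psi_0q_0\nabla\Phi\in\mathcal H^d$ has norm one. Define

$$
p_\tau=q_0\Big(1+\tau\psi_0-\tau\int\psi_0q_0\Big).
$$

Since $\mu(p,q_0)=\int(p/q_0)\nabla(\Phi q_0)$, we have $\mu(p_\tau,q_0)=\tau f$.

The reproducing property gives $1=\int\psi_0q_0\operatorname{div}f$. Thus $\operatorname{div}f<0$ on a nonempty open subset of $O$, on which $f$ cannot vanish identically. After relabeling coordinates, there are a closed cube $B\subset O$ and constants $c>0$ and $0<\tau_0\le1$ such that, for $0\le\tau\le\tau_0$,

$$
p_\tau\ge q_0/2\ \text{ on }\mathbb R^d,\qquad |f_1|\ge c\ \text{ and }\ \operatorname{div}(fp_\tau)\le-c\ \text{ on }B. \tag{14}
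$$

Let $\delta,w$ be smooth and supported in $B$. If $p=p_\tau+\delta$ is a density and $q\propto q_0e^w$, then

$$
\mu(p,q)-\tau f=\int\delta\,\nabla\Phi-\int w\,\nabla(\Phi p_\tau)+\int\delta\,\Phi\,\nabla w . \tag{15}
$$

*Reduction to testing.* Fix one of the four terms $r'$ in (3). Put $\tau=\tau_0\sigma/2$ and $\Delta=\varepsilon\min\{\sigma,r'\}$. Below, $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $n,m,\sigma$. We construct priors $\Pi_0,\Pi_1$ on $\mathcal M$ with three properties:

1. Under both priors, $\|\mu-\tau f\|\le C\Delta$ surely.
2. Under $\Pi_0$, $\mathbb E\|\mu-\tau f\|=o(\Delta)$. Under $\Pi_1$, $\langle f,\mu-\tau f\rangle\ge c\Delta$ surely.
3. The two marginal laws of the data have total variation distance $o(1)$.

For a small fixed $\varepsilon$, both priors are then supported in $\mathcal M_\sigma$. Under $\Pi_1$ we have $\sqrt S\ge\tau+c\Delta$. Under $\Pi_0$ we have $\sqrt S\le\tau+c\Delta/2$ with probability $1-o(1)$. Thresholding an estimator between these values gives a test, whose two error probabilities sum to at least $1-o(1)$. The risk is therefore at least $c'\Delta$ for $\sqrt S$, and at least $c'\tau\Delta$ for $S$. Maximizing over $r'$ gives the theorem.

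*Bumps.* Fix an integer $\ell>\alpha+2\beta+1$, and let $\mathcal P$ be the polynomials of degree less than $\ell$. The integrals of a function in $C_c^\infty(U)$ against finitely many continuous functions that are linearly independent on a ball $U$ can be prescribed freely. We can therefore choose:

- An odd $\psi\in C_c^\infty((-\frac12,\frac12)^d)$, orthogonal to $\mathcal P$, that equals $e^{y_1}$ on a ball $U$. To obtain it, work in $\{y_1>0\}$, correct the moments away from $U$, and extend oddly.
- Functions $\eta^{(1)},\eta^{(2)}\in C_c^\infty(U)$, orthogonal to $\mathcal P$, such that $\int\eta^{(j)}e^{jy_1}$ is nonzero and has the sign of $f_1$ on $B$. We also require that $\eta^{(2)}$ is orthogonal to $e^{y_1}\mathcal P$, and that $|\eta^{(j)}|\le q_0|_O/4$.

For small $h$, place $\asymp h^{-d}$ disjoint cubic cells of side $h$ in $B$, with centers $x_i$. For a sign vector $\epsilon$, set

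$$
w_\epsilon=h^\beta\sum_i\epsilon_i\psi\Big(\frac{\cdot-x_i}h\Big),\qquad
\delta^{(j)}_\epsilon=h^\alpha\sum_i\epsilon_i\eta^{(j)}\Big(\frac{\cdot-x_i}h\Big),\qquad q_\epsilon\propto q_0e^{w_\epsilon}.
$$

Write $\mathbf 1$ for the all-plus vector. Since $\psi$ is odd and $q_0$ is constant on $B$, the normalizer of $q_\epsilon$ and its cell masses do not depend on $\epsilon$. The norms $\|w_\epsilon\|_{C^\beta}$ and $\|\delta^{(j)}_\epsilon\|_{C^\alpha}$ are bounded uniformly in $h$. Hence all pairs used below lie in $\mathcal M$ once $L\ge L_0$.

By Taylor expansion and the vanishing moments,

$$
\int\delta^{(j)}_{\epsilon'}\nabla\Phi,\qquad\int w_\epsilon\nabla(\Phi p_\tau),\qquad\int\delta^{(2)}_{\epsilon'}\Phi\nabla w_\epsilon\qquad\text{are all }O(h^\ell). \tag{16}
$$

A change of variables in each cell, together with (14), gives

$$
\int\delta^{(1)}_{\epsilon'}\Phi\nabla w_\epsilon=\sum_i\epsilon_i\epsilon_i'b_i,\qquad\|b_i\|\le Ch^{s+d},\qquad\langle f,b_i\rangle\ge ch^{s+d}. \tag{17}
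$$

*First term of (3).* Use point masses at $(p_\tau,q_0)$ and $(p_{\tau+\Delta},q_0)$. Properties 1 and 2 are immediate. The Kullback–Leibler (KL) divergence is $O(n\Delta^2)=o(1)$.

*Second term.* If $\alpha\ge1$, keep $p=p_\tau$ and compare $q_0$ with $q\propto q_0e^{\Delta\psi_1}$, where $\psi_1\ge0$ is a fixed nonzero smooth function supported in $B$. Equations (14) and (15) give properties 1 and 2. The KL divergence is $O(m\Delta^2)=o(1)$.

If $\alpha<1$, let $h^s=\Delta$. Keep $p=p_\tau+\delta^{(1)}_{\mathbf 1}$ and compare $q_0$ with $q_{\mathbf 1}$. Equations (15)–(17) give properties 1 and 2. Since $s=\beta-\gamma$, the KL divergence is $O(mh^{2\beta})=o(1)$.

*Third term.* Let $h^{2\beta-\gamma}=\Delta$. Keep $p=p_\tau$ if $\alpha\ge1$, and $p=p_\tau+\delta^{(2)}_{\mathbf 1}$ if $\alpha<1$. Under $\Pi_0$ the target is $q_\epsilon$ with uniform random signs, and (16) gives $\mu-\tau f=O(h^\ell)$. Under $\Pi_1$ the target is the average

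$$
\bar q=\mathbb E_\epsilon q_\epsilon\propto q_0e^{\bar w},\qquad \bar w=\log\cosh w_{\mathbf 1}\ge0 .
$$

Apply (15) with $w=\bar w$. The middle term has norm $O(h^{2\beta})$, and by (14) its inner product with $f$ is at least $ch^{2\beta}$. This gives properties 1 and 2 when $\alpha\ge1$.

When $\alpha<1$, note that at $x=x_i+hy$ with $y\in U$,

$$
\nabla\bar w=h^{2\beta-1}e^{2y_1}\big(1+O(h^{2\beta})\big)(1,0,\dots,0).
$$

The last term of (15) then has norm $O(h^{2\beta-\gamma})$ and inner product with $f$ at least $ch^{2\beta-\gamma}$. Properties 1 and 2 follow again.

For property 3, write $q_\epsilon=\bar q\,(1+\sum_i\epsilon_it_i)$, where $t_i=\tanh(h^\beta\psi((\cdot-x_i)/h))$. The $t_i$ have disjoint supports, $\int\bar q\,t_i=0$, and $\vartheta=\int\bar q\,t_i^2\le Ch^{2\beta+d}$. The chi-square divergence of the mixture from $\bar q^{\otimes m}$ satisfies

$$
1+\chi^2=\mathbb E_{\epsilon,\epsilon'}\Big(1+\vartheta\sum_i\epsilon_i\epsilon_i'\Big)^m\le\prod_i\cosh(m\vartheta)\le\exp(Cm^2h^{4\beta+d})=1+o(1).
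$$

*Fourth term.* Let $h^s=\Delta$, and use $(p_\tau+\delta^{(1)}_{\epsilon'},q_\epsilon)$ with uniform random signs. Under $\Pi_0$, $\epsilon$ and $\epsilon'$ are independent. Under $\Pi_1$, they are equal. Properties 1 and 2 follow from (15)–(17), since $\mathbb E\|\sum_i\epsilon_i\epsilon_i'b_i\|^2\le Ch^{2s+d}$ under $\Pi_0$.

For property 3, condition on the cell containing each observation, treating the complement of the cells as one more cell. These labels have a law that does not depend on the signs, and so do the observations in the complement. Given the labels, different cells are independent under both priors.

Suppose cell $i$ contains $n_i$ source points and $m_i$ target points. Let $A_\pm$ be the joint density of these source points given their sign, and define $B_\pm$ likewise for the target points. Put $\bar A=(A_++A_-)/2$ and $\tilde A=(A_+-A_-)/2$, and similarly for $B$. The cell has density $\bar A\bar B$ under $\Pi_0$ and $\bar A\bar B+\tilde A\tilde B$ under $\Pi_1$. Squared Hellinger distance is subadditive over products, so

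$$
\int\frac{\tilde A^2}{\bar A}\le\int\big(\sqrt{A_+}-\sqrt{A_-}\big)^2\le Cn_ih^{2\alpha},\qquad\int\frac{\tilde B^2}{\bar B}\le Cm_ih^{2\beta}.
$$

The chi-square divergence in the cell is the product of the two left sides, and it bounds the KL divergence. Since $\mathbb En_im_i\le Cnmh^{2d}$, the total KL divergence is at most $Cnmh^{2\alpha+2\beta+d}=o(1)$. ∎

### 2.5 Mixture targets and unbalanced samples

**Corollary 1.** Let $L\ge L_0$. The minimax risk over $\mathcal M$ has order $n^{-1/2}+m^{-1/2}$, uniformly in $n$ and $m$, if and only if (1) holds. For all $\alpha\ge0$ and $\beta>1$, it has the known-score order $n^{-1/2}$ if and only if $m\gtrsim n^{\kappa_*}$, where

$$
\kappa_*=\max\Big\{\frac\beta{\beta-\gamma},\ \frac{4\beta+d}{8\beta-4\gamma},\ \frac{d+2}{2s}\Big\}.
$$

*Proof.* The conditions (1) say that the second and third exponents in (3) are at least $1/2$ and the fourth is at least $1/4$. They are sufficient because $(nm)^{-1/4}\le n^{-1/2}+m^{-1/2}$, and taking $n=m$ shows that they are necessary. For the second claim, compare each term of (3) with $n^{-1/2}$. ∎

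Next consider targets of the form

$$
q=\int\mathcal N(\xi,\Sigma)\,d\pi(\xi,\Sigma),\qquad \lambda\,\mathrm{Id}\preceq\Sigma\preceq H\,\mathrm{Id}\ \ \pi\text{-a.s.},\qquad \pi(|\xi|\le H)\ge\tfrac12, \tag{18}
$$

with $\lambda>0$. This covers GMMs with any number of components. It also covers VAEs with Gaussian decoder noise and any measurable decoder.

**Corollary 2.** Suppose (18) holds and $\|p\|_{C^1(I_z)}\le He^{-|z|^2/(2\lambda')}$ for all $z$, where $0<\lambda'<2\lambda$. With tuning and constants depending only on $d,k,\lambda,\lambda',H$,

$$
\mathbb E|\hat S-S|\le C\Big(\sqrt S\,\big(n^{-1/2}+m^{-1/2}\big)+n^{-1}+m^{-1}\Big).
$$

If the bound on $p$ holds only in the $C^0$ norm, the rate $n^{-1/2}+m^{-1/2+\varepsilon}$ is attainable for every $\varepsilon>0$.

*Proof.* The components with $|\xi|\le H$ give $q(x)\ge c\exp(-(|x|+H)^2/(2\lambda))$. Since $\lambda'<2\lambda$, the second condition in (2) follows.

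A derivative of order $j$ of a component is at most $C_j(1+|x-\xi|)^j$ times that component. Split the mixture at $|x-\xi|=C'(1+|x|)$. The near part contributes at most $C(1+|x|)^jq(x)$. The far part contributes at most

$$
C\sup_{t\ge C'(1+|x|)}(1+t)^je^{-t^2/(2H)},
$$

which is $O(q(x))$ when $C'$ is large. Thus $|\nabla^jq(x)|\le C_j'(1+|x|)^jq(x)$; for the case $j=1$, compare Polyanskiy and Wu [22].

Taking $j=1$ gives $\sup_{I_z}q\le Ce^{C|z|}\inf_{I_z}q$. Hence, for every $\beta$, the first condition in (2) holds with a suitable $L$. Apply Theorem 1 with $\alpha=1$ and $\beta=d+2$, or with $\alpha=0$ and $\beta$ large. ∎

## 3 Discussion and Conclusion

Theorems 1 and 2 give the minimax cost of not knowing the target score. Corollary 2 provides a convergence guarantee for the GMM and VAE models left open in [1]. It never estimates the mixture parameters, so it needs neither identifiability nor a nonsingular information matrix.

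The results also bear on the scarce target setting. Over these classes, KSD never has a faster estimation rate than MMD. If $\alpha<1$ or $\beta<d/4$, no amount of source data restores the rate $m^{-1/2}$. One can instead place the score on the abundant domain, as is done in [10]. If $(q,p)\in\mathcal M$, Corollary 1 shows that the reversed discrepancy $S(q,p)$ can be estimated at rate $m^{-1/2}$ once $n\gtrsim m^{\kappa_*}$.

Our guarantees concern a bias-corrected estimator, not the plug-in statistic of [1]. Within a correctly specified regular parametric family, the result of [1] still applies to some rough or heavy-tailed sources for which we do not obtain the parametric rate. Our estimator uses $\alpha$, $\beta$ and $L$, its constants depend on the dimension, and the feature map is treated as fixed. Adaptation to unknown smoothness, and uniformity over learned feature maps, remain open.
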